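# Eigenvalues of Deformed Random Matrices: A Short Proof of the Deviation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Peng's non-asymptotic deviation bounds for the deformed GOE and the spiked population model. Deviations away from the bulk are bounded by one Gaussian comparison, with better constants than the original ones. Deviations towards the bulk are bounded by one geometric test vector. The original statements in this second direction are false as printed; we give counterexamples and prove corrected versions.

## 1. Introduction

Peng [18] stated finite-$n$ Gaussian tail bounds for the extreme eigenvalues of two deformed Gaussian ensembles. Our purpose is to obtain such bounds by a simpler argument.

### 1.1. Models and some known results

In the deformed GOE one adds a fixed low rank matrix $P$ to a GOE matrix $G$. A large enough eigenvalue of $P$ produces an eigenvalue of $A=P+G$ outside the bulk. For the asymptotic theory see [17] (fluctuations, complex Gaussian case), [7] (Wigner matrices) and [4] (invariant ensembles).

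In the spiked population model of [13], one forms the sample covariance matrix $S_n$ of Gaussian vectors whose covariance is a low rank perturbation of the identity. See [1] (phase transition, complex case), [16] (real case), [2] (almost sure limits) and [5] (critical spikes, both models).

The non-asymptotic work closest to ours is [18]. It slices the sphere, applies a Gaussian comparison on each slice, and joins the slices by specially built $\epsilon$-nets. For the opposite tail it uses resolvents and rates of convergence to the semicircle and Marchenko–Pastur laws.

Later results cover more general models, with unspecified constants. See [12] (rank $o(n)$, bounded spikes away from the threshold, by resolvents, nets and the isotropic local law), [11] (the norm of the sample covariance error, by Gordon's theorem) and [3] (general Gaussian matrices, by free probability, with error $n^{-1/4}(\log n)^{3/4}$ for the GOE).

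### 1.2. Main results of this paper

Our Theorems 3.1–3.3 are numbered as in [18]. In each, part (i) bounds deviations away from the bulk and part (ii) bounds deviations towards it.

Our parts (i) imply those of [18] with all their constants. They hold for every $t\ge0$, and the prefactor no longer depends on $n$.

Parts (ii) of [18] cannot be proved as printed, because they are false (Proposition 8.5). Our parts (ii) imply the printed inequalities with a corrected constant in the exponent. For the GOE we show that this constant has the best possible order in the index $i$.

Besides linear algebra, the proofs use three textbook facts: the Slepian–Gordon inequality, Gaussian concentration, and the bounds $\sqrt m\pm\sqrt k$ for the singular values of an undeformed Gaussian matrix. They use no nets, resolvents or limiting spectral laws.

Several ingredients are borrowed.

- The comparison processes, and the extra Gaussian variable that equalizes their variances, are classical [10, 8].
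- Restricting to a coordinate subspace, and the variational formula (4.1), follow [18].
- Tridiagonal and bidiagonal forms are due to [21, 20, 9]. Our Lemmas 5.3 and 6.2 are variants of the band forms of Bloemendal and Virág [5].
- Test vectors in such forms were used for tail bounds in [19, 14].

The simplification comes from two further steps. We cancel the extra Gaussian variable in the Laplace transform, which keeps the sharp exponent without slicing. We also keep only $\sqrt{n/i}$ blocks of the band form, so that only expectations of single blocks have to be estimated.

## 2. Notation

We write $|x|$ and $(x,y)$ for the Euclidean norm and inner product, $M^*$ for the transpose, $\|M\|$ for the operator norm, and $a\vee b$ for $\max\{a,b\}$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

A matrix in $GOE(n,v)$ is symmetric, with independent centered Gaussian entries on and above the diagonal, of variance $2v$ on it and $v$ above it. A *standard* vector or matrix has i.i.d. $\mathcal N(0,1)$ entries. For $m\ge k$, $\chi_k(m)$ is the law of the $k\times k$ matrix $(W^*W)^{1/2}$, where $W$ is standard of size $m\times k$.

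The letter $\xi$ denotes an $\mathcal N(0,1)$ variable independent of everything else. We write $U\preceq V$ if $\mathbb P(U>\tau)\le\mathbb P(V>\tau)$ for all $\tau$. This implies $\mathbb Ee^{uU}\le\mathbb Ee^{uV}$ for $u\ge0$.

## 3. Statement of Main Results

**Theorem 3.1.** *Let $A=P+G$, where $G\in GOE(n,\sigma^2/n)$ and $P$ is symmetric of rank $r$, with nonzero eigenvalues $\theta_1\ge\dots\ge\theta_r>0$. Put $\lambda_\theta=\theta+\sigma^2/\theta$ for $\theta>\sigma$, and $\lambda_\theta=2\sigma$ otherwise. Let $t\ge0$ and $0<\delta<1$.*

*(i) For $1\le i\le r$ and $k=r-i+1$,*
$$\mathbb P(\lambda_i(A)\ge\lambda_{\theta_i}+t)\le\delta^{-(k+1)/2}\exp\Big(-\frac{1-\delta}{1+\delta}\cdot\frac{nt^2}{4\sigma^2}\Big).\tag{3.1}$$
*If $r=0$, then $\mathbb P(\lambda_1(A)\ge2\sigma+t)\le e^{-nt^2/4\sigma^2}$.*

*(ii) For $1\le i\le r$,*
$$\mathbb P\big(\lambda_i(A)\le\lambda_{\theta_i}-10\sigma\sqrt{i/n}-t\big)\le e^{-nt^2/4\sigma^2}.\tag{3.2}$$

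Part (i) of [18] assumes $\delta\le\frac12$ and $nt^2\ge2k\sigma^2/(\delta(1-\delta))$. Its bound is $2Q_ke^{-(1-\delta)^2nt^2/4\sigma^2}$, where
$$Q_1=\frac{2nt(\lambda_{\theta_i}+t)}{\sigma^2},\qquad Q_k=2kQ_1\Big(1+\frac{Q_1}{k-1}\Big)^{k-1}\quad(k\ge2).\tag{3.3}$$
In that range $Q_1\ge k/\delta$, so $Q_k\ge\delta^{-k}\ge\delta^{-(k+1)/2}$. Also $\frac{1-\delta}{1+\delta}\ge(1-\delta)^2$. Hence (3.1) implies that bound.

Part (ii) of [18] asserts, for $\theta_i>\sigma$, that
$$\mathbb P\big(\lambda_i(A)\le\lambda_{\theta_i}-t-C_1\sigma r/n\big)\le e^{-\frac{(n-r)(\theta_i-\sigma)^4}{16\sigma^2\theta_i^2}}+8i\,e^{-\kappa(n-r)t^2/\sigma^2},\tag{3.4}$$
with $\kappa=C_2(\theta_i-\sigma)^5/(\sigma^2(\theta_i+\sigma)^3)$. No absolute constants $C_1,C_2>0$ make this true. By Lemma 8.4, however, (3.2) gives
$$\mathbb P(\lambda_i(A)\le\lambda_{\theta_i}-t)\le\exp\Big(\alpha-\frac{\alpha}{\alpha+25i}\cdot\frac{nt^2}{4\sigma^2}\Big)\qquad\text{for all }\alpha>0.$$
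Taking $\alpha=\log 8i$ proves (3.4), even without the shift and the first term, whenever
$$\kappa\le\frac{\log 8i}{109\,i}.$$
In particular, the printed statement holds for bounded $i$ and $\theta_i/\sigma$, with $C_2$ depending on the bounds. Conversely, for $\theta_i\ge2\sigma$ and large $i$, (3.4) fails once $\kappa>(\log16i)/i$. See Proposition 8.5.

For the second model, let $\Sigma$ be a symmetric $p\times p$ matrix with eigenvalues $\theta_1^2,\dots,\theta_{r+s}^2,1,\dots,1$, where
$$\theta_1\ge\dots\ge\theta_r>1>\theta_{r+1}\ge\dots\ge\theta_{r+s}>0.$$
Let $G$ be standard of size $p\times n$ and let $S_n=\frac1n\Sigma^{1/2}GG^*\Sigma^{1/2}$. Put $c=\frac{p-r}n$, $c'=\frac{p-r-s}n$, and
$$\lambda_{\theta,c}=\begin{cases}\theta^2+c\,\theta^2/(\theta^2-1),&|\theta^2-1|>\sqrt c,\\(1+\sqrt c)^2,&1<\theta^2\le1+\sqrt c,\\(1-\sqrt c)^2,&0<1-\sqrt c\le\theta^2<1.\end{cases}$$

**Theorem 3.2.** *Let $t\ge0$ and $0<\delta<1$.*

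*(i) For $1\le i\le r$ and $k=r-i+1$,*
$$\mathbb P\Big(\sqrt{\lambda_i(S_n)}\ge\sqrt{\lambda_{\theta_i,c}}+t\Big)\le\delta^{-(k+1)/2}e^{-(1-\delta)nt^2/2\theta_i^2}.$$
*If $r=0$, then $\mathbb P(\sqrt{\lambda_1(S_n)}\ge1+\sqrt{p/n}+t)\le e^{-nt^2/2}$.*

*(ii) If $\theta_i^2>1+\sqrt{c'}$, then*
$$\mathbb P\Big(\sqrt{\lambda_i(S_n)}\le\sqrt{\lambda_{\theta_i,c'}}-10(\theta_i\vee\sqrt{c'})\sqrt{i/n}-t\Big)\le e^{-nt^2/2\theta_i^2}.$$

**Theorem 3.3.** *Let $c'<1$, $t\ge0$ and $0<\delta<1$. For $1\le i\le s$, put $k=r+s-i+1$, $\rho=\sqrt{\lambda_{\theta_k,c'}}$ and $\bar\theta=\theta_1\vee1$.*

*(i) We have*
$$\mathbb P\Big(\sqrt{\lambda_{p-i+1}(S_n)}\le\rho-\frac{\bar\theta}{2n}-t\Big)\le\delta^{-(k+1)/2}e^{-(1-\delta)nt^2/2\bar\theta^2}.$$
*If $s=0<r$, this holds with $i=1$, $k=r$ and $\rho=1-\sqrt{c'}$. If $r=s=0$, then $\mathbb P(\sqrt{\lambda_p(S_n)}\le1-\sqrt{p/n}-t)\le e^{-nt^2/2}$.*

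*(ii) If $\theta_k^2<1-\sqrt{c'}$, then*
$$\mathbb P\Big(\sqrt{\lambda_{p-i+1}(S_n)}\ge\rho+10\sqrt{i/n}+t\Big)\le e^{-nt^2/2}.$$

Again parts (i) imply those of [18]. The exponents there have $(1-\delta)^2$ in place of $1-\delta$. The prefactors there are at least $Q_k$, formed as in (3.3) from a $Q_1$ that exceeds $k/\delta$ on the allowed range of $t$.

Parts (ii) of [18] have a shift of order $\theta_1r/n$ or $\theta_1(r+s)/n$ and a bound $C_2i\,e^{-C_3nt^2}$, where $C_3$ depends only on $\theta_1$ and on $c$ or $c'$. The first is centered using $c$ instead of $c'$. The second is printed as a lower tail bound, although its proof concerns the upper tail. These statements are false, in either reading of the second. They follow from our theorems once $C_3$ may also depend on $r+s$ (Remark 8.6).

## 4. Outline of Proof

Take $r=1$ and $\sigma=1$ in Theorem 3.1, with $P=\theta e_1e_1^*$. Both tails rest on the formula
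$$\lambda_\theta=\max_{0\le q\le1}\big[\theta(1-q^2)+2q\big],\tag{4.1}$$
where the maximum is attained at $q=\min(1,1/\theta)$.

For the upper tail, $q$ is the length of the part of a unit vector $x$ orthogonal to $e_1$. Slepian's inequality replaces $\sqrt n\,x^*Gx+\sqrt2\xi$ by the linear form $2(g,x)$, with $g$ standard. Then (4.1) gives
$$\sqrt n(\lambda_1(A)-\lambda_\theta)+\sqrt2\xi\preceq2R,$$
where $R$ is the length of a two-dimensional subgaussian vector. The Laplace transform of the left side factors, and we divide by that of $\sqrt2\xi$.

For the lower tail, $q$ is the ratio of a geometric sequence. A rotation fixing $e_1$ makes $G$ tridiagonal. In the first $\sqrt n$ rows its diagonal entries are near $0$ and its off-diagonal entries are near $1$. The unit vector proportional to $(1,q,q^2,\dots)$ therefore has expected Rayleigh quotient near $\theta(1-q^2)+2q$. This bounds $\mathbb E\lambda_1(A)$ from below, and concentration finishes the proof. For $\lambda_i$, entries become $i\times i$ blocks.

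## 5. Deformed GOE: Proof of Theorem 3.1

After scaling and rotating, $\sigma=1$ and $P=\operatorname{diag}(\theta_1,\dots,\theta_r,0,\dots,0)$. Write $\theta=\theta_i$ and $H=\sqrt n\,G\in GOE(n,1)$.

### 5.1. Upper Tail Bound for the Largest Eigenvalues

**Proposition 5.1** (Slepian, Gordon; see [10] and [15, §3.3]). *Let $X_{x,y}$ and $Y_{x,y}$ be continuous centered Gaussian processes on a product of compact metric spaces, and let $f$ be continuous and deterministic. Suppose*
$$\mathbb EX_{x,y}X_{\tilde x,\tilde y}\ge\mathbb EY_{x,y}Y_{\tilde x,\tilde y},$$
*with equality whenever $x=\tilde x$. Then*
$$\max_x\max_y\,[X_{x,y}+f(x)]\preceq\max_x\max_y\,[Y_{x,y}+f(x)],$$
*and the same holds with $\min_y$ in place of $\max_y$.*

The references treat finite index sets with arbitrary thresholds, which absorb $f$. The compact case follows by continuity.

**Lemma 5.2.** *Let $g=(g',g'')$ be standard in $\mathbb R^k\times\mathbb R^m$. Put $V=|g''|-\mathbb E|g''|$ and $R=(|g'|^2+V^2)^{1/2}$. For every unit vector $x=(x',x'')$, every $u\ge0$ and $0<\delta<1$,*
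$$(g,x)\le\sqrt m\,|x''|+R,\qquad\mathbb Ee^{uR}\le\delta^{-(k+1)/2}\exp\frac{u^2}{2(1-\delta)}.$$

*Proof.* Since $\mathbb E|g''|\le\sqrt m$, we have $(g,x)\le\sqrt m|x''|+|g'||x'|+V|x''|$. Cauchy–Schwarz gives the first claim.

By Proposition 8.1, applied conditionally on $\xi$,
$$\mathbb Ee^{(1-\delta)V^2/2}=\mathbb Ee^{\sqrt{1-\delta}\,\xi V}\le\mathbb Ee^{(1-\delta)\xi^2/2}=\delta^{-1/2}.$$
By independence, $\mathbb Ee^{(1-\delta)R^2/2}\le\delta^{-(k+1)/2}$. Finally, $uR\le\frac{1-\delta}2R^2+\frac{u^2}{2(1-\delta)}$. ∎

*Proof of part (i).* Let $T$ be the set of unit vectors with $x_1=\dots=x_{i-1}=0$. Put $x'=(x_i,\dots,x_r)$ and $x''=(x_{r+1},\dots,x_n)$. By the min-max principle,
$$\sqrt n(\lambda_i(A)-\lambda_\theta)\le Z:=\max_{x\in T}\big[x^*Hx+\sqrt n(x^*Px-\lambda_\theta)\big].$$

Let $g$ be standard. The processes $x^*Hx+\sqrt2\xi$ and $2(g,x)$ have covariances $2(x,\tilde x)^2+2$ and $4(x,\tilde x)$. The difference is $2(1-(x,\tilde x))^2$, which is nonnegative and vanishes at $x=\tilde x$. Proposition 5.1, Lemma 5.2 and (4.1) give, in turn,
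$$\begin{aligned}Z+\sqrt2\xi&\preceq\max_{x\in T}\big[2(g,x)+\sqrt n(x^*Px-\lambda_\theta)\big]\\&\le2R+\sqrt n\max_{x\in T}\big[2|x''|+\theta(1-|x''|^2)-\lambda_\theta\big]\le2R.\end{aligned}$$
Since $\xi$ is independent of $Z$, for $u\ge0$ we get
$$\mathbb Ee^{uZ}\le e^{-u^2}\,\mathbb Ee^{2uR}\le\delta^{-(k+1)/2}\exp\Big(\frac{1+\delta}{1-\delta}u^2\Big).$$
Chernoff's bound (8.1) now gives (3.1).

If $r=0$, put $Z=\lambda_1(H)-2\sqrt n$. The same comparison reads $Z+\sqrt2\xi\preceq2(|g|-\sqrt n)$. So $\mathbb Ee^{uZ}\le e^{u^2}$ by Proposition 8.1, and (8.1) applies again. ∎

Taking expectations in the last comparison also gives
$$\mathbb E\lambda_1(H)\le2\sqrt n\qquad\text{for }H\in GOE(n,1).\tag{5.1}$$

### 5.2. Approximate Eigenvectors

**Lemma 5.3.** *Let $H\in GOE(n,1)$ and $Ji\le n$. There is a random orthogonal matrix $O=I_i\oplus O'$ such that the upper left $Ji\times Ji$ corner of $O^*HO$ is block tridiagonal. Its diagonal blocks are $D_j\in GOE(i,1)$ for $0\le j<J$, and its off-diagonal blocks are $B_j\sim\chi_i(n-ji)$ for $1\le j<J$.*

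*Proof.* The case $J=1$ is trivial. For $J\ge2$, write
$$H=\begin{pmatrix}D_0&W^*\\W&H'\end{pmatrix}.$$
By polar decomposition there is an orthogonal $U$, depending only on $W$, such that $U^*W=\binom{B_1}0$ with $B_1=(W^*W)^{1/2}$. Conjugate $H$ by $I_i\oplus U$. As $U$ is independent of $H'$, we have $U^*H'U\in GOE(n-i,1)$. Apply induction to this matrix. The new rotation fixes its first $i$ coordinates, so it leaves $\binom{B_1}0$ unchanged. ∎

For $|q|\le1$, let $a=(a_0,\dots,a_{J-1})$ be the unit vector proportional to $(1,q,\dots,q^{J-1})$, and put $\eta=a_{J-1}^2$. Since $a_j=qa_{j-1}$,
$$\eta\le\frac1J,\qquad\sum_{j=1}^{J-1}a_{j-1}^2=1-\eta,\qquad a_0^2=(1-\eta)(1-q^2)+\eta.\tag{5.2}$$
For $z\in\mathbb R^i$, write $a\otimes z=(a_0z,\dots,a_{J-1}z)$. These vectors form an $i$-dimensional space, and $|a\otimes z|=|z|$.

*Proof of part (ii).* Replacing $P$ by $\theta I_i\oplus0$ can only decrease $\lambda_i(A)$, and this matrix commutes with $O$. Take
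$$J=\lfloor\sqrt{n/i}\rfloor\ge\tfrac12\sqrt{n/i},\qquad q=\min(1,1/\theta).$$
Apply the max-min principle to the vectors $a\otimes z$, padded with zeros. It gives
$$\lambda_i(A)\ge\theta a_0^2+\frac1{\sqrt n}\sum_{j=0}^{J-1}a_j^2\lambda_{\min}(D_j)+\frac{2q}{\sqrt n}\sum_{j=1}^{J-1}a_{j-1}^2\lambda_{\min}(B_j).$$
By (5.1) and symmetry, $\mathbb E\lambda_{\min}(D_j)\ge-2\sqrt i$. By Lemma 8.3, $\mathbb E\lambda_{\min}(B_j)\ge\sqrt n-2\sqrt i$. Using (5.2) and (4.1),
$$\begin{aligned}\mathbb E\lambda_i(A)&\ge\theta a_0^2+2q(1-\eta)-6\sqrt{i/n}\\&=\lambda_\theta-\eta(\lambda_\theta-\theta)-6\sqrt{i/n}\ \ge\ \lambda_\theta-10\sqrt{i/n},\end{aligned}$$
because $\lambda_\theta-\theta\le2$ and $\eta\le2\sqrt{i/n}$.

Finally, $\lambda_i(A)$ is a $\sqrt{2/n}$-Lipschitz function of the independent $\mathcal N(0,1)$ variables defining $G$. Proposition 8.1 gives (3.2). ∎

## 6. Spiked Population Model: Proof of Theorem 3.2 and Theorem 3.3

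After a rotation, $\Sigma^{1/2}=\operatorname{diag}(\theta_1,\dots,\theta_{r+s},1,\dots,1)$. The case $r=0$ of Theorem 3.2, where $\|\Sigma\|\le1$, and the case $r=s=0$ of Theorem 3.3 are the classical Proposition 8.2.

The Rayleigh quotient of $S_n$ at $\Sigma^{-1/2}x$ is
$$\frac{|G^*x|^2}{n\,|\Sigma^{-1/2}x|^2}.\tag{6.1}$$
This substitution preserves coordinate subspaces and moves $\Sigma$ out of the random term.

For unit vectors $x\in\mathbb R^p$, $y\in\mathbb R^n$ and independent standard vectors $g,h$, put
$$X_{x,y}=x^*Gy+\xi,\qquad Y_{x,y}=(g,x)+(h,y).$$
The covariance of $X$ exceeds that of $Y$ by $(1-(x,\tilde x))(1-(y,\tilde y))$, so Proposition 5.1 applies. The next lemma plays the role of (4.1).

**Lemma 6.1.** *For $0\le v\le1$, let $\psi_\theta(v)=\big((1-v^2)/\theta^2+v^2\big)^{1/2}$. For any $c\ge0$,*
$$\begin{aligned}\sqrt{\lambda_{\theta,c}}\,\psi_\theta(v)&\ge1+\sqrt c\,v&&\text{if }\theta>1,\\ \sqrt{\lambda_{\theta,c}}\,\psi_\theta(v)&\le1-\sqrt c\,v&&\text{if }\theta<1\text{ and }c<1.\end{aligned}$$

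*Proof.* Put $b=\theta^2-1$. If $|b|\ge\sqrt c$, both claims follow from the identity
$$\lambda_{\theta,c}\,\psi_\theta(v)^2=\Big(1+\frac cb\Big)(1+bv^2)=(1\pm\sqrt c\,v)^2+\frac{(bv\mp\sqrt c)^2}b.$$
The remaining cases reduce to $b=\pm\sqrt c$, because $\lambda_{\theta,c}$ has the same value there and $\psi_\theta$ is nonincreasing in $\theta$. ∎

### 6.1. Upper Tail Bound for the Largest Eigenvalues

*Proof of Theorem 3.2(i).* Define $T,x',x''$ as in Section 5.1, now in $\mathbb R^p$. Put $\rho=\sqrt{\lambda_{\theta_i,c}}$ and
$$Z=\max_{x\in T}\big[|G^*x|-\sqrt n\,\rho\,|\Sigma^{-1/2}x|\big].$$
On $T$ we have $|\Sigma^{-1/2}x|\ge\psi_{\theta_i}(|x''|)\ge1/\theta_i$. By (6.1) and the min-max principle, the event in the theorem implies $Z\ge\sqrt n\,t/\theta_i$.

Since $|G^*x|=\max_yx^*Gy$, Proposition 5.1 and Lemmas 5.2 and 6.1 give
$$Z+\xi\preceq|h|+R+\sqrt n\max_{0\le v\le1}\big[\sqrt c\,v-\rho\,\psi_{\theta_i}(v)\big]\le R+|h|-\sqrt n.$$
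For $u\ge0$, Proposition 8.1 gives $\mathbb Ee^{u(|h|-\sqrt n)}\le e^{u^2/2}=\mathbb Ee^{u\xi}$. By independence, $\mathbb Ee^{uZ}\le\mathbb Ee^{uR}$. Lemma 5.2 and (8.1) finish the proof. ∎

### 6.2. Lower Tail Bound for the Smallest Eigenvalues

*Proof of Theorem 3.3(i).* Now let $T$ be the set of unit vectors supported on the coordinates $x'=(x_1,\dots,x_k)$ and $x''=(x_{r+s+1},\dots,x_p)$. It spans a space of dimension $p-i+1$. Put
$$Z=\max_{x\in T}\big[\sqrt n\,\rho\,|\Sigma^{-1/2}x|-|G^*x|\big]-\frac1{2\sqrt n}.$$
Since $|\Sigma^{-1/2}x|\ge1/\bar\theta$, the event in the theorem implies $Z\ge\sqrt n\,t/\bar\theta$, by (6.1) and the max-min principle.

On $T$ we have $\rho|\Sigma^{-1/2}x|\le1-\sqrt{c'}\,|x''|$. For $s>0$ this follows from Lemma 6.1 and $|\Sigma^{-1/2}x|\le\psi_{\theta_k}(|x''|)$. For $s=0$ it follows from $|\Sigma^{-1/2}x|\le1$.

Since $-|G^*x|=\min_yx^*Gy$, Proposition 5.1 and Lemma 5.2 give
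$$Z+\xi\preceq R+\sqrt n-\frac1{2\sqrt n}-|h|\le R+\mathbb E|h|-|h|.$$
The last step uses $\mathbb E|h|\ge n/\sqrt{n+1}\ge\sqrt n-\frac1{2\sqrt n}$, which follows from $n^2\le\mathbb E|h|\,\mathbb E|h|^3=(n+1)(\mathbb E|h|)^2$. As in Section 6.1, $\mathbb Ee^{uZ}\le\mathbb Ee^{uR}$, and Lemma 5.2 and (8.1) apply. ∎

### 6.3. Approximate Eigenvectors

**Lemma 6.2.** *Let $G_0$ be standard of size $(i+N)\times n$, and let $Ji\le\min(n,i+N)$. There are random orthogonal matrices $O=I_i\oplus O'$ and $U$ such that the first $Ji$ rows of $O^*G_0U$ are $(L\ \ 0)$, where $L$ is square and block lower bidiagonal. Its diagonal blocks are $B_j\sim\chi_i(n-ji)$ for $0\le j<J$. Its $(j,j-1)$ blocks are $B'_j\sim\chi_i(N-(j-1)i)$ for $1\le j<J$.*

*Proof.* By polar decomposition, rotate the columns so that the first $i$ rows become $(B_0\ \ 0)$. The other $N$ rows remain standard. Write them as $(W\ \ G')$, where $W$ has $i$ columns.

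If $J\ge2$, rotate these rows so that $W$ becomes $\binom{B_1'}0$. The rotated $G'$ is standard of size $N\times(n-i)$. Apply induction to it, as in Lemma 5.3. ∎

*Proof of part (ii) of both theorems.* Let $\theta=\theta_i$ for Theorem 3.2 and $\theta=\theta_k$ for Theorem 3.3. Put
$$N=p-r-s,\qquad\gamma=\sqrt{c'},\qquad\rho=\sqrt{\lambda_{\theta,c'}},\qquad K=\theta\vee1\vee\gamma,\qquad q=\frac\gamma{\theta^2-1}.$$
The hypotheses say that $|q|<1$. Since $q+\gamma=q\theta^2$,
$$\rho^2=\theta^2+\gamma(q+\gamma)=\theta^2(1-q^2)+(q+\gamma)^2.\tag{6.2}$$

Form $G_0$ from the rows of $G$ belonging to the $i$ largest spikes (for Theorem 3.3, the $i$ smallest), followed by the last $N$ rows. Let $M=n^{-1/2}(\theta I_i\oplus I_N)G_0$. Let $\mu_+$ and $\mu_-$ be the square roots of the $i$-th largest and $i$-th smallest eigenvalues of $MM^*$.

By interlacing, and because shrinking a row cannot increase a singular value, $\sqrt{\lambda_i(S_n)}\ge\mu_+$ in the first case and $\sqrt{\lambda_{p-i+1}(S_n)}\le\mu_-$ in the second. Both $\mu_\pm$ are $(\theta\vee1)/\sqrt n$-Lipschitz in $G_0$. By Proposition 8.1 it suffices to prove, in the respective cases,
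$$\mathbb E\mu_+\ge\rho-10K\sqrt{i/n},\qquad\mathbb E\mu_-\le\rho+10K\sqrt{i/n}.\tag{6.3}$$
If $i>n$, the first holds because $\rho\le2K$, and the second because $\mathbb E\|M\|\le3\sqrt{i/n}$ by Proposition 8.2.

So let $i\le n$, and apply Lemma 6.2 with $J=\lfloor\sqrt{\min(n,i+N)/i}\rfloor$. Let $L_\theta$ be $L/\sqrt n$ with its first block row multiplied by $\theta$. Take $a$ as in (5.2). For a unit vector $z\in\mathbb R^i$, the blocks of $\sqrt n\,L_\theta(a\otimes z)$ are
$$\theta a_0B_0z\qquad\text{and}\qquad a_jB_jz+a_{j-1}B_j'z\quad(1\le j<J).$$

If every $B_j$ were $\sqrt n\,I$ and every $B'_j$ were $\sqrt N\,I$, then by (5.2) and (6.2) the squared length of $L_\theta(a\otimes z)$ would be
$$\theta^2a_0^2+(1-\eta)(q+\gamma)^2=\rho^2-\eta\gamma(q+\gamma).$$
As $|q+\gamma|\le\rho$, its length would be within $\gamma/J\le2K\sqrt{i/n}$ of $\rho$.

Restoring the true blocks moves the vector by at most
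$$\Delta=\frac K{\sqrt n}\Big(\sum_{j=0}^{J-1}a_j^2\|B_j-\sqrt n\,I\|^2\Big)^{1/2}+\frac1{\sqrt n}\Big(\sum_{j=1}^{J-1}a_{j-1}^2\|B_j'-\sqrt N\,I\|^2\Big)^{1/2}.$$
This does not depend on $z$. Since $J\le\sqrt{n/i}$ and $J-1\le\sqrt{N/i}$, Lemma 8.3 and Jensen's inequality give $\mathbb E\Delta\le8K\sqrt{i/n}$.

Thus $\big||L_\theta y|-\rho\big|\le2K\sqrt{i/n}+\Delta$ for all unit vectors $y$ in an $i$-dimensional space. The matrix $L_\theta^*L_\theta$ has the same eigenvalues as $L_\theta L_\theta^*$, which is a principal submatrix of $O^*MM^*O$. The min-max principle and interlacing give (6.3). ∎

## 7. Summary

The same two arguments handle both models. A Gaussian comparison on the whole sphere bounds the Laplace transform of the outward deviation. A geometric vector in a truncated band form bounds the mean of the inward deviation. The loss of order $\sqrt{i/n}$ in the second bound cannot be removed, because $i$ equal spikes produce $i$ outliers spread over an interval of that length.

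## 8. Appendix

We record the standard facts used above, followed by the counterexamples. Chernoff's bound is used in this form: if $\mathbb Ee^{uZ}\le Ce^{bu^2}$ for all $u\ge0$, then
$$\mathbb P(Z\ge\tau)\le Ce^{-\tau^2/4b}\qquad(\tau\ge0).\tag{8.1}$$

**Proposition 8.1** ([6, Theorems 5.5 and 5.6]). *Let $g$ be standard and let $f$ be $\ell$-Lipschitz. Then $\mathbb Ee^{u(f(g)-\mathbb Ef(g))}\le e^{u^2\ell^2/2}$ for all real $u$. Hence each tail of $f(g)-\mathbb Ef(g)$ at distance $t\ge0$ is at most $e^{-t^2/2\ell^2}$.*

**Proposition 8.2** ([10]; [8, Theorem II.13]). *The extreme singular values of a standard $m\times k$ matrix, $m\ge k$, satisfy*
$$\sqrt m-\sqrt k\le\mathbb Es_{\min}\le\mathbb Es_{\max}\le\sqrt m+\sqrt k.$$
*For $t\ge0$, each of the events $s_{\min}\le\sqrt m-\sqrt k-t$ and $s_{\max}\ge\sqrt m+\sqrt k+t$ has probability at most $e^{-t^2/2}$.*

**Lemma 8.3.** *Let $B\sim\chi_i(m-ji)$ with $0\le j\le\sqrt{m/i}$. Then*
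$$\mathbb E\lambda_{\min}(B)\ge\sqrt m-2\sqrt i,\qquad\mathbb E\|B-\sqrt m\,I\|^2\le16i.$$

*Proof.* We have $0\le\sqrt m-\sqrt{m-ji}\le ji/\sqrt m\le\sqrt i$. So Proposition 8.2 gives the first claim, and also
$$\mathbb P(\|B-\sqrt m\,I\|\ge2\sqrt i+t)\le2e^{-t^2/2}.$$
Since $\int_0^\infty4te^{-t^2/2}dt=4$, the $L^2$ norm of $\|B-\sqrt m\,I\|$ is at most $2\sqrt i+2\le4\sqrt i$. ∎

The rest of this appendix is needed only for the comparison with [18].

**Lemma 8.4.** *Let $b\ge0$, and suppose $\mathbb P(Z\ge b+u)\le e^{-u^2}$ for all $u\ge0$. Then for $\tau\ge0$ and $\alpha>0$,*
$$\mathbb P(Z\ge\tau)\le\exp\Big(\alpha-\frac{\alpha\tau^2}{\alpha+b^2}\Big).$$

*Proof.* With $u=(\tau-b)\vee0$, the probability is at most $e^{-u^2}$. By Cauchy–Schwarz, $\tau^2\le(u+b)^2\le(u^2+\alpha)(1+b^2/\alpha)$. ∎

**Proposition 8.5.** *Part (ii) of each of Theorems 3.1–3.3 in [18] is false as printed. Moreover, there is an absolute $i_0$ such that, for fixed $i\ge i_0$ and $\theta_i\ge2\sigma$, (3.4) can hold for all $n$ and $P$ only if $\kappa\le(\log16i)/i$.*

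*Proof.* Take $\sigma=1$.

*A large spike.* Let $P=\theta e_1e_1^*$, fix $n\ge2$ and $t>0$, and let $\theta\to\infty$. Then $\lambda_1(A)-\lambda_\theta\to G_{11}$, so the left side of (3.4) has a positive limit. With the printed $\kappa$, the right side tends to $0$.

*A repeated spike.* Let $P=\theta I_r\oplus0$ with $\theta\ge2$, and let $i=r$. Let $-\zeta/\sqrt n$ be the smallest eigenvalue of the upper left $r\times r$ block of $G$, with unit eigenvector $v$. The law of $\zeta$ does not depend on $n$. By the semicircle law, $\mathbb P(\zeta\ge1.6\sqrt r)\ge0.9$ for large $r$.

Let $A'$ be the compression of $A$ to the span of $v,e_{r+1},\dots,e_n$, so that $\lambda_r(A)\le\lambda_1(A')$. Condition on the block, and add $\sqrt{2/n}\,\xi$ to the first diagonal entry of $A'$. The result is distributed as a principal submatrix of a deformed GOE with the single spike $\theta'=\theta-\zeta/\sqrt n$. By (3.1), there is an absolute $C$ such that, as $n\to\infty$,
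$$\mathbb P\big(\lambda_r(A)\le\lambda_{\theta'}+C/\sqrt n\big)\ge0.9-o(1).$$
Also $\sqrt n(\lambda_\theta-\lambda_{\theta'})-(1-\theta^{-2})\zeta\to0$ in probability, and $1.6(1-\theta^{-2})\ge1.2$. So for every large fixed $r$,
$$\liminf_{n\to\infty}\mathbb P\big(\lambda_r(A)\le\lambda_\theta-\sqrt{r/n}\big)\ge\tfrac12.$$
With $t=\sqrt{r/n}-C_1r/n$, (3.4) then forces $\frac12\le8re^{-\kappa r}$.

*Sample covariance matrices.* Let $\Sigma=\theta^2I_p$ with $p$ fixed and $n\to\infty$. For $\theta>1$ we have $c=0$, and for $\theta<1$ we have $c'=0$. In both cases the claimed center is $\theta$.

By the central limit theorem, $\sqrt n(\sqrt{\lambda_j(S_n)}-\theta)$ converges in law to $\frac\theta2\lambda_j(H)$, where $H\in GOE(p,1)$. For large $p$, each of the two extreme values therefore deviates from $\theta$, in its own direction, by more than $t=\frac\theta2\sqrt{p/n}$ with limiting probability at least $\frac12$. Shifts of order $p/n$ do not affect this limit. The claimed bounds would give $\frac12\le C_2p\,e^{-C_3\theta^2p/4}$, which fails for large $p$. ∎

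The repeated spike shows where the argument in [18] breaks. That argument bounds the Rayleigh quotients of $i$ separate vectors, whereas a bound on $\lambda_i$ requires control on their whole span.

**Remark 8.6.** Parts (ii) of Theorems 3.2 and 3.3 in [18] hold if $C_3$ may also depend on $r+s$. For $\theta^2>1+\sqrt c$, (6.2) shows that the derivative of $\rho$ in $\gamma\in[0,\sqrt c]$ is $(q+\gamma)/\rho\le1$. Hence
$$\sqrt{\lambda_{\theta,c}}-\sqrt{\lambda_{\theta,c'}}\le\sqrt c-\sqrt{c'}\le\sqrt{s/n}.$$
All shifts in our Theorems 3.2(ii) and 3.3 are thus $O(n^{-1/2})$, with constants depending only on $\theta_1$, $r+s$, and $c$ or $c'$. The prefactor in Theorem 3.3(i), with $\delta=\frac12$, can be traded for another such shift. Lemma 8.4 with $\alpha=1$ removes these shifts.
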